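# A SHORT PROOF OF A BERRY–ESSEEN BOUND FOR M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Berry–Esseen bound of Bentkus, Bloznelis and Götze for M-estimators of a real parameter based on $N$ i.i.d. observations. As in their theorem, the assumptions are local convexity, consistency, and Hölder-type conditions on the first two moments of the derivative of the score function, all on a neighborhood whose radius exceeds a specified multiple of $\sqrt{\ln N/N}$. Apart from elementary inequalities, the proof uses only the classical Berry–Esseen theorem. It gives the constant 15 and does not need their additional lower bound on $N$.

*Key words and phrases.* Berry–Esseen bound, M-estimator, convexity, truncation, sample median.

## 1. Introduction and Main Results

Consider i.i.d. random elements $X,X_1,\dots,X_N$ of a measurable space $\mathcal X$, an open set $T\subset\mathbb R$ and a jointly measurable score function $f:\mathcal X\times T\to\mathbb R$. An M-estimator is a random point $t_N\in T$ at which

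$$Q_N(t)=N^{-1}\sum_{i=1}^N f(X_i,t)$$

attains its minimum. It estimates a point $t_0\in T$, usually the minimizer of $\mathbf E f(X,t)$. We are concerned with the distance

$$\Delta_N=\sup_{u\in\mathbb R}|G_N(u)-\Phi(u)|,\qquad G_N(u)=\mathbf P\{\sqrt N\,(t_N-t_0)/b<u\},$$

where $\Phi$ is the standard normal distribution function and the scale $b$ is specified below.

The rate $O(N^{-1/2})$ was obtained by Pfanzagl (1971) for smooth score functions and by Reiss (1974) for sample quantiles. Bentkus, Bloznelis and Götze (1997), cited below as BBG, covered both situations by placing the regularity conditions on the moments of $\partial f/\partial t$. Among later results, Pinelis (2017) gave uniform and nonuniform bounds for maximum likelihood estimators with a three times differentiable log-likelihood. Shao and Zhang (2022) treated vector parameters, assuming a twice differentiable score function or a Lipschitz estimating function. These papers require more smoothness than BBG, and we know of no other proof of the BBG theorem under its original hypotheses.

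The purpose of this note is to give a simpler proof of that theorem. Statements and formulas of BBG are numbered as in the preprint of May 1995. Their conditions refer to an interval $V=(t_0-\delta,t_0+\delta)\subset T$, $\delta>0$.

*Smoothness.* For each fixed $t\in V$,

$$f'(X,t)=\frac{\partial}{\partial t}f(X,t)\quad\text{exists almost surely.}\tag{1.1}$$

The null set may depend on $t$. Moreover, there are $a,\sigma>0$, $C,D\ge0$ and $\alpha,\beta\in(0,1]$ such that, for $t\in V$,

$$\big|\mathbf E f'(X,t)-a(t-t_0)\big|\le C|t-t_0|^{1+\alpha},\qquad \big|\mathbf E f'(X,t)^2-\sigma^2\big|\le D|t-t_0|^{\beta}.\tag{1.2}$$

Thus $a$ is the derivative of $\mathbf E f'(X,t)$ at $t_0$, and $\sigma^2=\mathbf E f'(X,t_0)^2$. We set $b=\sigma/a$.

*Convexity.* For some $B\ge0$,

$$\mathbf P\{Q_N\text{ is convex on }V\}\ge1-BN^{-1/2}.\tag{1.3}$$

*Consistency.* For some $A\ge0$,

$$\mathbf P\{t_N\notin V\}\le AN^{-1/2}.\tag{1.4}$$

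All these parameters, as well as the law of $X$, are allowed to vary with $N$. Put

$$r_N=b\sqrt{\ln N/N},\qquad \beta_3=\sup_{|t-t_0|\le r_N}\mathbf E|f'(X,t)|^3 .$$

**Theorem 1.1.** *If (1.1)–(1.4) hold with $\alpha=\beta=1$ and $\delta>r_N$, then*

$$\Delta_N\le N^{-1/2}\Big(A+B+15\big(\beta_3\sigma^{-3}+a^{-1}bC+bD\sigma^{-2}\big)\Big).$$

The general form of the result does not require third moments. Let

$$\overline\beta=\sup_{|t-t_0|\le r_N}\mathbf E\min\big\{|f'(X,t)|^3,\ \sigma\sqrt N\,f'(X,t)^2\big\}$$

and

$$\varepsilon_0=\overline\beta\sigma^{-3}N^{-1/2},\qquad \varepsilon_1=a^{-1}b^{\alpha}CN^{-\alpha/2},\qquad \varepsilon_2=b^{\beta}D\sigma^{-2}N^{-\beta/2}.$$

**Theorem 1.2.** *If (1.1)–(1.4) hold with $\alpha,\beta\in(0,1]$ and $\delta>r_N$, then*

$$\Delta_N\le(A+B)N^{-1/2}+15(\varepsilon_0+\varepsilon_1+\varepsilon_2).\tag{1.5}$$

These statements contain Theorems 1.1 and 1.2 of BBG, with their unspecified absolute constant $c$ equal to 15. Indeed, BBG assume $\delta\ge6r_N$ and take the suprema defining $\beta_3$ and $\overline\beta$ over the larger range $|t-t_0|\le6r_N$. They also impose the condition

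$$N/\ln N\ge c\big(9^{1/\alpha}a^{-2/\alpha}b^2C^{2/\alpha}+9^{1/\beta}b^2D^{2/\beta}\sigma^{-4/\beta}+1\big),\tag{1.6}$$

which is not needed here.

We keep the outline of BBG. Convexity, used as in Huber (1964), reduces the event $\{t_N<t\}$ to the sign of the sum $Q_N'(t)$, and this sum is approximately normal. (Kuchibhotla (2021) applies the same reduction at $t=t_0$ to bound the median bias.) The estimates that follow this reduction are simplified in three ways.

1. *The range of $u$ is determined by the error.* BBG work on $|u|\le6\sqrt{\ln N}$. They use (1.6) repeatedly to control the mean and variance on this range, and prove a separate tail bound, their (3.9). We stop at the $\varepsilon$- and $(1-\varepsilon)$-quantiles of $\Phi$, where $\varepsilon=\varepsilon_0+\varepsilon_1+\varepsilon_2$. Between these quantiles the mean and variance are under control automatically, and outside them monotonicity costs only $\varepsilon$.

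2. *The summands are truncated before they are centered.* BBG invoke a Berry–Esseen inequality with truncated moments. They must then compare $\overline\beta$ with a centered moment truncated at a level depending on $t$, which is their (3.8). Truncating first only adds $\varepsilon_0$ to the errors already allowed by (1.2), so neither step is needed. The device is classical for sums; see Katz (1963) and Petrov (1975, Chapter V).

3. *Mean and variance are corrected together.* The normal density is bounded by a multiple of the Cauchy density. This gives an elementary inequality, Lemma 3.1, in which the growth of the errors in $u$ cancels against a factor $1+u^2$. It replaces the mean value argument based on their (3.11) and (3.12).

The one result we quote is the theorem of Berry (1941) and Esseen (1945). *If $S$ is the sum of $N$ i.i.d. copies of a random variable $\eta$ with $\mathbf E|\eta|^3<\infty$, and $S$ has mean $\mu$ and variance $s^2>0$, then*

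$$\sup_{x\in\mathbb R}\big|\mathbf P\{S<\mu+xs\}-\Phi(x)\big|\le\frac{N\,\mathbf E|\eta-\mathbf E\eta|^3}{2s^3}.\tag{1.7}$$

Since $\Phi$ is continuous, the same holds for $\mathbf P\{S\le\mu+xs\}$. The constant $1/2$ is admissible by Tyurin (2011); a larger constant would only change the number 15.

Section 2 contains two examples. The proofs are in Section 3, which does not depend on Section 2.

## 2. Applications and Examples

**2.1. The sample mean.** Let $X$ be real with $\mathbf EX=0$, $\mathbf EX^2=\sigma^2>0$ and $\mathbf E|X|^3<\infty$. For $f(x,t)=t^2/2-xt$, the estimator $t_N$ is the sample mean. Conditions (1.1)–(1.4) hold with

$$t_0=0,\qquad a=\alpha=\beta=A=1,\qquad B=C=0,\qquad \delta=D=\sigma,$$

the last of them by Chebyshev's inequality. Also $r_N<\sigma$ and $\beta_3\le8\mathbf E|X|^3$. Theorem 1.1 gives $\Delta_N\le136\,\mathbf E|X|^3\sigma^{-3}N^{-1/2}$ for every $N$. So, up to the constant, the theorem includes the classical Berry–Esseen bound, and any proof must quote that bound or reprove it.

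**2.2. The sample median.** Let $f(x,t)=|x-t|$ and let $t_0$ be a median of the real random variable $X$. Suppose that $X$ has a density $p$ on $V$ with $p(t_0)>0$ and $|p(t)-p(t_0)|\le H|t-t_0|^\alpha$, where $0<\alpha\le1$. Then (1.1)–(1.3) hold with

$$a=2p(t_0),\qquad \sigma=\beta=1,\qquad C=2H,\qquad B=D=0.$$

Let $q$ be the smaller of $\mathbf P\{t_0-\delta<X<t_0\}$ and $\mathbf P\{t_0<X<t_0+\delta\}$. If $t_N\notin V$, at least half of the observations lie outside $V$ on the same side. By Chebyshev's inequality this has probability at most $(2q^2N)^{-1}$. When $2\delta p(t_0)>\sqrt{\ln N/N}$ we have $\delta>r_N$ and $\overline\beta=1$, and Theorem 1.2 yields

$$\Delta_N\le15N^{-1/2}+15Hp(t_0)^{-1-\alpha}N^{-\alpha/2}+(2q^2N)^{-1}.$$

This is a version of Proposition 2.1 of BBG with numerical constants.

## 3. Proofs

*Proof of Theorem 1.1.* Apply Theorem 1.2 and note that $\overline\beta\le\beta_3$. ∎

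*Proof of Theorem 1.2.* Take $t_0=0$ and put $\varepsilon=\varepsilon_0+\varepsilon_1+\varepsilon_2$. We may assume that $\varepsilon<1/15$, since otherwise (1.5) is trivial.

*The range of $u$.* Every real $y$ satisfies $y^2\le\frac14+\min\{|y|^3,\sqrt N y^2\}$. Substituting $y=f'(X,0)/\sigma$ and taking expectations gives $1\le\frac14+\varepsilon_0\sqrt N$. Hence

$$N^{-1/2}\le4\varepsilon/3.\tag{3.1}$$

Define $U>0$ by $\Phi(-U)=\varepsilon$. For $u>U$, both $G_N(u)$ and $\Phi(u)$ lie between $\min\{G_N(U),\Phi(U)\}$ and 1, and the case $u<-U$ is symmetric. Therefore

$$\Delta_N\le\varepsilon+\sup_{|u|\le U}|G_N(u)-\Phi(u)|.\tag{3.2}$$

Fix $u$ with $|u|\le U$, and write $w=\sqrt{1+u^2}$ and $t=bu/\sqrt N$. The Gaussian tail bound $\varepsilon\le\frac12e^{-U^2/2}$ and (3.1) give $U^2\le\ln N$, so that $|t|\le r_N<\delta$. Chebyshev's inequality gives $\varepsilon U^2\le1/2$, so that $\varepsilon^2w^2\le\varepsilon^2+\varepsilon/2<1/25$. Thus

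$$\varepsilon w\le1/5.\tag{3.3}$$

*Reduction to a sum.* Let

$$\xi_i=\frac{f'(X_i,t)}{\sigma\sqrt N},\qquad \eta_i=\xi_i\,\mathbb I\{|\xi_i|\le1\},\qquad S=\sum_{i=1}^N\eta_i,$$

and abbreviate $\xi=\xi_1$, $\eta=\eta_1$. By the definition of $\overline\beta$,

$$N\mathbf E|\eta|^3+N\mathbf E\,\xi^2\,\mathbb I\{|\xi|>1\}\le\varepsilon_0.\tag{3.4}$$

By (1.3), (1.4) and (3.4), outside an event of probability at most $\kappa=(A+B)N^{-1/2}+\varepsilon$, the function $Q_N$ is convex on $V$, $t_N\in V$, and all $|\xi_i|\le1$. In that case $S=\sqrt N\,Q_N'(t)/\sigma$ and

$$Q_N'(t)(t_N-t)\le Q_N(t_N)-Q_N(t)\le0,$$

while $Q_N'(t)=0$ if $t_N=t$. Hence $S>0\Rightarrow t_N<t\Rightarrow S\ge0$, and so

$$\mathbf P\{S>0\}-\kappa\le G_N(u)\le\mathbf P\{S\ge0\}+\kappa.\tag{3.5}$$

*Normal approximation.* Let $\mu$ be the mean and $s$ the standard deviation of $S$. Condition (1.2) reads

$$|N\mathbf E\xi-u|\le\varepsilon_1|u|^{1+\alpha}\le\varepsilon_1w^2,\qquad |N\mathbf E\xi^2-1|\le\varepsilon_2|u|^\beta\le\varepsilon_2w.$$

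By (3.4), replacing $\xi$ by $\eta$ changes each left-hand side by at most $\varepsilon_0$. Thus

$$|\mu-u|\le\varepsilon w^2,\qquad |N\mathbf E\eta^2-1|\le\varepsilon w.\tag{3.6}$$

Using (3.1) and (3.3), we get $|\mu|\le6w/5$ and $\mu^2/N\le(8\varepsilon w/5)^2\le\varepsilon w$. Since $s^2=N\mathbf E\eta^2-\mu^2/N$, it follows that

$$|s-1|\le|s^2-1|\le2\varepsilon w\le2/5.\tag{3.7}$$

Now apply (1.7) at $x=-\mu/s$, with $\mathbf E|\eta-\mathbf E\eta|^3\le8\mathbf E|\eta|^3$ and (3.4). Both probabilities in (3.5) differ from $\Phi(\mu/s)$ by at most

$$4\varepsilon_0s^{-3}\le4(5/3)^{3/2}\varepsilon\le9\varepsilon.$$

Finally, (3.6), (3.7) and (3.3) give

$$|\mu-us|\le|\mu-u|+|u|\,|s-1|\le3\varepsilon w^2,$$

$$s+u\mu=w^2+(s-1)+u(\mu-u)\ge w^2-3\varepsilon w^3\ge2w^2/5.$$

Lemma 3.1 below, with $v=\mu/s$, therefore yields

$$|\Phi(\mu/s)-\Phi(u)|\le\frac{|\mu-us|}{2(s+u\mu)}\le4\varepsilon.$$

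Hence $|G_N(u)-\Phi(u)|\le\kappa+13\varepsilon$, and (3.2) gives $\Delta_N\le(A+B)N^{-1/2}+15\varepsilon$. ∎

**Lemma 3.1.** *If $u,v$ are real and $1+uv>0$, then*

$$|\Phi(v)-\Phi(u)|\le\frac{|v-u|}{2(1+uv)}.$$

*Proof of Lemma 3.1.* From $1+x^2\le2e^{(x^2-1)/2}$ we obtain $(1+x^2)\Phi'(x)\le\sqrt{2/(\pi e)}<1/2$. Integration and the subtraction formula for the arctangent, valid for $uv>-1$, give

$$2|\Phi(v)-\Phi(u)|\le|\arctan v-\arctan u|=\arctan\frac{|v-u|}{1+uv}\le\frac{|v-u|}{1+uv}.\qquad∎$$

## References

Bentkus, V., Bloznelis, M. and Götze, F., *A Berry–Esséen bound for M-estimators*, Scand. J. Statist. **24** (1997), 485–502. Preprint version, May 1995.

Berry, A. C., *The accuracy of the Gaussian approximation to the sum of independent variates*, Trans. Amer. Math. Soc. **49** (1941), 122–136.

Esseen, C.-G., *Fourier analysis of distribution functions*, Acta Math. **77** (1945), 1–125.

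Huber, P. J., *Robust estimation of a location parameter*, Ann. Math. Statist. **35** (1964), 73–101.

Katz, M. L., *Note on the Berry–Esseen theorem*, Ann. Math. Statist. **34** (1963), 1107–1108.

Kuchibhotla, A. K., *Median bias of M-estimators*, arXiv:2106.00164 (2021).

Petrov, V. V., *Sums of Independent Random Variables*, Springer, New York, 1975.

Pfanzagl, J., *The Berry–Esseen bound for minimum contrast estimates*, Metrika **17** (1971), 82–91.

Pinelis, I., *Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators*, Electron. J. Statist. **11** (2017), 1160–1179.

Reiss, R.-D., *On the accuracy of the normal approximation for quantiles*, Ann. Probab. **2** (1974), 741–744.

Shao, Q.-M. and Zhang, Z.-S., *Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms*, Bernoulli **28** (2022), 1548–1576.

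Tyurin, I. S., *On the convergence rate in Lyapunov's theorem*, Theory Probab. Appl. **55** (2011), 253–270; see also arXiv:0912.0726.
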